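\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{The Suppression of Roughness by Random Transmission Delays in Linear Stochastic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how random transmission delays affect synchronization in large noisy networks. The couplings are linear, symmetric and of comparable strength, the degrees are bounded, and each local delay is at most half of the node's relaxation time. Each link has a fixed transmission delay, the same in both directions and drawn independently. If the delay density has a power-law tail of index $\alpha<1$, we prove that the lower critical dimension drops from $2$ to $2\alpha$. In spectral dimension $d$, the steady-state width of $N$ nodes is of order $1$, $\ln N$ or $N^{2/d-1/\alpha}$, in probability, according as $d$ is above, at or below $2\alpha$. For $\alpha<1/2$ it thus stays bounded for every topology, including a chain. For bounded, smoothly distributed delays of order $T\geq1$ and $N\geq6$, the mean width is of order $1+W_0/T$, where $W_0$ is the width without delays. On lattices with power-law delays, the restriction on the local delay is sharp.
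\end{abstract}

\end{frontmatter}

\section{Introduction}

Clocks, processors and vehicles that coordinate by comparing their states with those of their neighbors must contend with both noise and time delays. The quality of the coordination is measured by the width, the mean-square spread of the states about their average. With linear couplings and no delays, the dynamics is the Edwards--Wilkinson process \cite{EW} on the network. Its steady-state width grows with the number of nodes $N$ as $N$ in one dimension and as $\ln N$ in two. This roughness is the Gaussian counterpart of the Mermin--Wagner theorem \cite{MW}, and it is a basic limitation of local feedback \cite{Bamieh}. The usual remedy is to add long-range links \cite{Korniss}.

Time delays have mostly been studied as a second, separate obstacle. Hunt, Korniss and Szymanski \cite{HKS} distinguished local (processing) delays from transmission delays and analyzed their competition for two nodes. They found that if the product of the coupling and the local delay is below $1/2$, no transmission delay destabilizes the pair, although its fluctuations grow linearly with that delay. For larger networks, the analytic results on the width that we know of rest on uniform delays, for which the modes decouple \cite{HKS_PRL,HSK,Ghaedsharaf}. A single uniform delay in the stable range leaves the one-dimensional scaling with $N$ unchanged \cite{HMSK}. With unequal delays there are stability criteria \cite{Tian,Munz}, but the modes are coupled, and to our knowledge the size dependence of the width has not been determined.

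In this Letter we determine it for independent random transmission delays, with power-law tails or with a bounded range. We treat undirected networks of bounded degree whose local delays respect the two-node bound. The effect is opposite to that for two nodes: transmission delays reduce the fluctuations of a large rough network, and they can remove the roughness altogether. A fixed delay distribution with tail index $\alpha<1$ moves the lower critical dimension to $2\alpha$. As no connected network has dimension below one, $\alpha<1/2$ gives a bounded width for every topology, with no added links and no external reference. All our scaling laws come with matching upper and lower bounds.

Several related effects are known. Distributed or random delays can stabilize deterministic systems \cite{Atay,Masoller}. Transmission delays slow down collective motion \cite{Niebur,Jeong}, by a factor that reappears in Theorem~\ref{thm:bounded}. Our heuristic picture, in which the longest delay in a region controls that region, comes from trap models \cite{Bouchaud,FIN}. One-dimensional order has also been reported recently for a different mechanism, delayed self-interaction \cite{Ding}. The main difficulty here is that a link with a long delay does not absorb a signal. It returns the signal intact and can resonate with the rest of the network, so these resonances must be controlled at all frequencies.

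\section{A Stochastic Network with Local and Random Transmission Delays}

We use the network form \cite{HSK} of the model of Ref.~\cite{HKS},
\begin{equation}
\partial_t h_i(t)=-\sum_j C_{ij}\bigl[h_i(t-\tau^{\rm o}_i)-h_j(t-\tau^{\rm o}_i-\tau_{ij})\bigr]+\eta_i(t),
\label{model}
\end{equation}
with centered white noise, $\langle\eta_i(t)\eta_j(t')\rangle=2D\delta_{ij}\delta(t-t')$, and $h_i(t)=0$ for $t\leq0$. Throughout, a \emph{network} is a connected graph on $N\geq2$ nodes whose links $e=ij$ carry couplings $C_e=C_{ij}=C_{ji}\geq a$, with $k_i=\sum_jC_{ij}\leq1$. Here $a>0$ is fixed, so the degrees are at most $1/a$. The transmission delays $\tau_e=\tau_{ij}=\tau_{ji}\geq0$ do not depend on time. Except in Theorem~\ref{thm:boundary}(b), the local delays obey
\begin{equation}
0\leq k_i\tau^{\rm o}_i\leq 1/2\qquad\text{for all } i .
\label{local}
\end{equation}

The steady-state width, in units of $D$, is
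\[
W=\lim_{t\to\infty}\frac1{DN}\sum_i\bigl\langle[h_i(t)-\bar h(t)]^2\bigr\rangle,
\qquad \bar h=\frac1N\sum_ih_i .
\]
A network is \emph{synchronizable} if $W<\infty$. Let $\Gamma=\diag(k_i)-C$ be the Laplacian, with eigenvalues $0=\lambda_0<\lambda_1\leq\dots\leq\lambda_{N-1}\leq2$. Without delays, the width is $W_0=N^{-1}\sum_{r\geq1}1/\lambda_r$.

We say that the delays have \emph{tail index} $\alpha\in(0,1)$ if they are independent, with a common density $f$ such that
\begin{equation}
f(t)\leq A(1+t)^{-1-\alpha}\quad(t\geq0),\qquad
f(t)\geq A^{-1}t^{-1-\alpha}\quad(t\geq A).
\label{tail}
\end{equation}
One large constant $A$ serves in all our hypotheses. The symbols $\Prob$ and $\E$ refer to the delays. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $a$, $A$, $\alpha$ and the dimension $d$ defined below.

The characteristic matrix of Eq.~\eqref{model} is
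\[
\mathcal M(s)_{ij}=(k_i+s\ee^{s\tau^{\rm o}_i})\delta_{ij}-C_{ij}\ee^{-s\tau_{ij}} .
\]
We write $M=M(\omega)=\mathcal M(\ii\omega)$. Let $\Pi$ be the orthogonal projection that removes the constant vector $\mathbf 1$, and let $\|\cdot\|_{\HS}$ be the Hilbert--Schmidt norm.

\begin{theorem}\label{thm:boundary}
(a) Under Eq.~\eqref{local}, every network is synchronizable for all transmission delays, and
\begin{equation}
W=\frac{2}{\pi N}\int_0^\infty\|\Pi M(\omega)^{-1}\|_{\HS}^2\,d\omega .
\label{width}
\end{equation}
(b) Consider periodic lattices $(\mathbb Z/L\mathbb Z)^d$ with equal nearest-neighbor couplings, $k_i=k$, a common local delay $\tau_{\rm o}$, and delays of tail index $\alpha$. If $k\tau_{\rm o}>1/2$, then $\Prob(W=\infty)\to1$ as $L\to\infty$.
\end{theorem}

The stability argument for part (a) is standard (compare \cite{Tian,Munz}). The function $k/(k+s\ee^{s\tau})$ is analytic for $\re s\geq0$ when $k\tau<\pi/2$ \cite{Hale}, and it vanishes at infinity there. For $k\tau\leq1/2$ and $\omega\neq0$,
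\begin{equation}
|k+\ii\omega\ee^{\ii\omega\tau}|^2=k^2+\omega^2-2k\omega\sin\omega\tau>k^2 .
\label{modulus}
\end{equation}
By the maximum principle, $\mathcal M(s)$ is strictly diagonally dominant for $\re s\geq0$, $s\neq0$. Since $\mathcal M(0)=\Gamma$ and $\mathbf 1^T\mathcal M'(0)\mathbf 1>0$, the pole of $\mathcal M^{-1}$ at zero is simple, with residue proportional to $\mathbf 1\mathbf 1^T$. The fundamental matrix $G(t)$ has Laplace transform $\mathcal M(s)^{-1}\diag(\ee^{s\tau_i^{\rm o}})$, so $\Pi G(t)$ decays exponentially \cite{Hale}. Finally, $W=(2/N)\int_0^\infty\|\Pi G\|_{\HS}^2\,dt$, and Plancherel's theorem gives Eq.~\eqref{width}. Part (b) is proved in \ref{app:unstable}.

\section{Finite-Size Scaling in the Steady State}

We now ask whether $W$ stays bounded as $N\to\infty$ (a \emph{flat} phase) or diverges (a \emph{rough} phase). Let $p_t(i,j)=(\ee^{-t\Gamma})_{ij}$. A family of networks has (spectral) \emph{dimension at least $d$} if
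\begin{equation}
p_t(i,i)-1/N\leq At^{-d/2}\qquad\text{for all $i$ and $t>0$}.
\label{dim}
\end{equation}
It has \emph{dimension $d$} if, in addition, $\lambda_r\leq A(r/N)^{2/d}$ for all $r$. Periodic $d$-dimensional lattices have dimension $d$, but $d$ need not be an integer. The family of all networks has dimension at least one (\ref{app:upper}). Define
\[
F_N=\begin{cases}
1,& d>2\alpha,\\
\ln N,& d=2\alpha,\\
N^{2/d-1/\alpha},& d<2\alpha .
\end{cases}
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\geq1$, and assume Eq.~\eqref{local}.

(a) Suppose that the networks have dimension at least $d$ and the delays have tail index $\alpha\in(0,1)$. For each $\beta>0$ there is a $K$ such that $\Prob(W\leq KF_N)\geq1-\beta$ for all large $N$. If $d>2\alpha$, then $K$ can be chosen independently of $\beta$.

(b) If these networks have dimension $d$, then for each $\beta>0$ there is also a $K$ such that $\Prob(W\geq F_N/K)\geq1-\beta$ for all large $N$.

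(c) On networks of dimension $d\leq2$, arbitrary transmission delays with average $\bar\tau$ over the links give $W\gtrsim W_0/(1+\bar\tau)$.
\end{theorem}

\begin{corollary}
Assume Eq.~\eqref{local} and a tail index $\alpha<1/2$. There is a $K=K(a,A,\alpha)$ such that $\Prob(W\leq K)\to1$ along every sequence of networks with $N\to\infty$. On rings this fails for every $\alpha\in[1/2,1)$.
\end{corollary}

By part (c), a fixed delay distribution must have infinite mean to produce a flat phase in dimension $d\leq2$. Bounded delays obey the following law, which needs no assumption on the dimension.

\begin{theorem}\label{thm:bounded}
Assume Eq.~\eqref{local}, $N\geq6$ and $T\geq1$. Let the delays be independent, with a common density that is supported in $[T/A,T]$ and bounded by $A/T$. Then on every network
\begin{equation}
\E W\asymp1+W_0/T .
\label{boundedlaw}
\end{equation}
The bound $W\gtrsim1+W_0/T$ holds for every choice of delays in $[0,T]$. If $k_i=k$ for all $i$, the random delays also satisfy
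\begin{equation}
\E\Bigl(\sqrt W-\sqrt{W_0/m}\Bigr)^2\lesssim1+\sqrt{W_0}/T,\qquad m=1+k\,\E\tau_e .
\label{amplitude}
\end{equation}
In that case $mW/W_0\to1$ in probability whenever $W_0/T\to\infty$.
\end{theorem}

The exponent in $F_N$ has a simple heuristic explanation. For slow motion, $h_j(t-\tau)\approx h_j(t)-\tau\partial_th_j$, so a delay adds friction without adding noise. This divides the fluctuations by the average delay, which for $N$ links is typically $N^{1/\alpha-1}$. Since $W_0\asymp N^{2/d-1}$ for $d<2$, one expects the slowest modes to contribute $N^{2/d-1/\alpha}$. The expansion, however, fails on some link at every frequency above the inverse of the longest delay. In the rest of this section we prove Theorem~\ref{thm:main}(a) by counting the small singular values of $M$ instead. Parts (b) and (c) are proved in \ref{app:lower}, and Theorem~\ref{thm:bounded} in \ref{app:bounded}.

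First we absorb the local delays into phases on the links. Write $k_i+\ii\omega\ee^{\ii\omega\tau_i^{\rm o}}=\rho_i\ee^{\ii\phi_i}$, so that $0<\rho_i-k_i\leq\omega$. For $e=ij$ define
\[
\omega\tau_e+\tfrac12(\phi_i+\phi_j)=\theta_e+\pi n_e,\qquad
-\tfrac\pi2<\theta_e\leq\tfrac\pi2,\qquad \sigma_e=(-1)^{n_e},
\]
with $n_e$ an integer. Fix a small constant $\omega_0\leq1/(2A)$ such that $\phi_i\asymp\omega$ and $0<\phi_i\leq1/4$ for $0<\omega\leq\omega_0$. Then
\begin{equation}
\omega\leq\omega_0,\ \ \omega\tau_e\leq\tfrac54\quad\Longrightarrow\quad
\sigma_e=1,\ \ \omega\tau_e\leq\theta_e\asymp\omega(1+\tau_e).
\label{short}
\end{equation}
Let $\widetilde M$ be $M$ multiplied on both sides by $\diag(\ee^{-\ii\phi_i/2})$. It has the same singular values as $M$, and
\begin{multline}
v^*\widetilde Mv=\sum_i(\rho_i-k_i)|v_i|^2\\
+\sum_{e=ij}\frac{C_e}2\Bigl[(1+\ee^{-\ii\theta_e})|v_i-\sigma_ev_j|^2+(1-\ee^{-\ii\theta_e})|v_i+\sigma_ev_j|^2\Bigr].
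\label{form}
\end{multline}
All terms have nonnegative real part. For $\omega\geq\omega_0$, Eqs.~\eqref{local} and \eqref{modulus} give $\rho_i-k_i\gtrsim\omega$, and hence $\|M^{-1}\|\lesssim1/\omega$. Also $\|M\|\leq2+\omega$. Therefore, for arbitrary delays,
\begin{equation}
\frac1N\int_{\omega_0}^\infty\|\Pi M^{-1}\|_{\HS}^2\,d\omega\asymp1 .
\label{high}
\end{equation}

The real part of Eq.~\eqref{form} provides a damping of order $\theta_e^2$, which is too weak to give the right exponent. The imaginary part is of order $\theta_e$, but it has either sign, so different links can cancel. We interpolate by rotating the form through an angle $\epsilon\in[0,\pi/8]$. Call a link \emph{resonant} if $-4\epsilon<\theta_e<0$, and set
\[
u_e=\theta_e^2+\epsilon|\theta_e|,\qquad U=\diag\Bigl(\sum_{e\ni i}u_e\Bigr),\qquad
v^*\Gamma^\sigma v=\sum_{e=ij}C_e|v_i-\sigma_ev_j|^2 .
\]
Let $n(\omega,x)$ be the number of singular values of $M(\omega)$ in $[0,x]$.

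\begin{lemma}\label{lem:form}
If $v_i+\sigma_ev_j=0$ on every resonant link, then
\begin{equation}
|v^*\widetilde Mv|\gtrsim v^*(\Gamma^\sigma+U)v .
\label{coercive}
\end{equation}
Hence, for a constant $K$, $n(\omega,x)$ is at most the number of resonant links plus the number of eigenvalues of $\Gamma^\sigma+U$ in $[0,Kx]$.
\end{lemma}

\begin{proof}
Multiply Eq.~\eqref{form} by $\ee^{-\ii\epsilon}$ and take real parts. The first coefficient in the bracket becomes $\cos\epsilon+\cos(\theta_e+\epsilon)\geq\cos\epsilon-\sin\epsilon>1/2$. The second becomes $2\sin(\theta_e/2)\sin(\theta_e/2+\epsilon)$, which is $\gtrsim u_e$ unless $e$ is resonant. Since $u_e$ is bounded, the parallelogram identity gives Eq.~\eqref{coercive}. The right singular vectors of $\widetilde M$ with singular values at most $x$ span a space on which $|v^*\widetilde Mv|\leq x\|v\|^2$. Impose one linear constraint per resonant link on this space, and apply the min--max principle.
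\end{proof}

A larger $\epsilon$ gives more damping but also more resonant links. The next lemma measures both effects. For $N^{-2/d}\leq x\leq1$ we introduce the scaled variables
\[
V=x^{-d/2},\qquad R=V^{2/d-1},\qquad z=\omega V^{1/\alpha}.
\]
One may think of $V$ and $R$ as the volume and the resistance of a region with relaxation rate $x$, and of $z$ as the phase across its slowest link. For $1\leq d<2$ we have $1\leq R\leq V\leq N$ and $VR=1/x$.

\begin{lemma}\label{lem:count}
Assume Eqs.~\eqref{tail} and \eqref{dim} with $1\leq d<2$, and let $q=6/\alpha$. For all $0<\omega\leq\omega_0$, $0\leq\epsilon\leq\pi/8$ and $N^{-2/d}\leq x\leq1$,
\begin{equation}
\frac VN\,\E\, n(\omega,x)\lesssim\epsilon z^\alpha+\bigl(1+z\sqrt R+\epsilon zR\bigr)^{-q}+V^{-q}.
\label{count}
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:uniform}
Under the same assumptions there is an event $\mathcal G$, with $\Prob(\mathcal G)\to1$ as $N\to\infty$, on which $\|\Pi M(\omega)^{-1}\|\lesssim N^{2/d}$ for all $0<\omega\leq\omega_0$.
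\end{lemma}

Both lemmas are proved in \ref{app:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The left side of Eq.~\eqref{dim} is at most one, so that inequality remains true when $d$ is decreased. If $d\geq2$, replace it by a number between $\max(1,2\alpha)$ and $2$. We may thus assume $d<2$.

We integrate Eq.~\eqref{count} over $z$, choosing $\epsilon$ separately in three ranges.
\begin{itemize}
\item For $z\leq1/R$, take $\epsilon=0$. The first two terms contribute at most $1/R$.
\item For $1/R<z\leq R^{-1/4}$, take $\epsilon=\frac\pi8(Rz)^{\alpha/3-1}$. They contribute at most a constant times
\[
R^{\alpha/3-1}\int_0^{R^{-1/4}}z^{4\alpha/3-1}dz+\int_{1/R}^\infty(Rz)^{-2}dz\lesssim1/R .
\]
\item For $z>R^{-1/4}$, take $\epsilon=0$. They contribute at most $\int_{R^{-1/4}}^\infty(z\sqrt R)^{-3}dz\leq1/R$.
\end{itemize}
As $z\leq V^{1/\alpha}$, the third term contributes at most $V^{1/\alpha-q}\leq1/R$. Returning to $\omega$, we obtain
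\begin{equation}
\frac1N\int_0^{\omega_0}\E\, n(\omega,x)\,d\omega\lesssim\frac{V^{-1/\alpha}}{VR}=x^{1+d/(2\alpha)} .
\label{integrated}
\end{equation}

On $\mathcal G$, the $j$th singular value of $\Pi M^{-1}$ is at most the $j$th singular value of $M^{-1}$, and it is also $\lesssim N^{2/d}$. Equations~\eqref{width} and \eqref{high} then give $W\lesssim1+Z$, where
\[
Z=\frac1N\int_{N^{-2/d}}^1\frac{dx}{x^3}\int_0^{\omega_0}n(\omega,x)\,d\omega,\qquad
\E Z\lesssim\int_{N^{-2/d}}^1x^{d/(2\alpha)-2}dx\lesssim F_N .
\]
Markov's inequality proves the first assertion.

Changing one delay perturbs $M$ by a matrix of rank at most two, so it changes $n(\omega,x)$ by at most two. The Efron--Stein inequality \cite{BLM} bounds the variance of a function of independent variables by the sum of its mean one-variable variances. It gives $\operatorname{Var}n(\omega,x)\lesssim N$. With Eq.~\eqref{integrated},
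\[
\E|Z-\E Z|\lesssim\int_0^1\min\bigl\{N^{-1/2},x^{1+d/(2\alpha)}\bigr\}\frac{dx}{x^3}.
\]
For $d>2\alpha$ this tends to zero by dominated convergence, which proves the second assertion.
\end{proof}

\section{Discussion and Summary}

On periodic lattices with tail index $\alpha<1$, Theorems~\ref{thm:boundary} and \ref{thm:main} give the whole phase diagram in terms of the two types of delays. In probability, as $N\to\infty$:
\begin{center}
\begin{tabular}{lll}
\hline
local delay & lattice and tail index & order of $W$\\
\hline
$k\tau_{\rm o}>1/2$ & all $d$ and $\alpha$ & $\infty$\\
$k\tau_{\rm o}\leq1/2$ & $d=1$, $\alpha>1/2$ & $N^{2-1/\alpha}$\\
$k\tau_{\rm o}\leq1/2$ & $d=1$, $\alpha=1/2$ & $\ln N$\\
$k\tau_{\rm o}\leq1/2$ & $d=1$, $\alpha<1/2$; or $d\geq2$ & $1$\\
\hline
\end{tabular}
\end{center}
The local delay decides stability, at the threshold found in Ref.~\cite{HKS} for two nodes with a long transmission delay. The transmission delays decide roughness. The flat phase is not a memory of the initial condition, since we let $t\to\infty$ before $N\to\infty$, and Eq.~\eqref{model} is invariant under a common shift of all the states.

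Theorem~\ref{thm:bounded} has two limiting cases. For $1\ll T\ll W_0$, the width falls as $1/T$. For $T\gg W_0$, its mean stays of order one. The linear growth seen for two nodes does not occur in the mean once $N\geq6$, because five independent link phases are rarely all close to multiples of $\pi$. Delays of order $W_0$ are both necessary and sufficient for a bounded width. On a square lattice this means delays of order $\ln N$ only.

There is a trade-off, as the same delays slow the collective response \cite{Niebur,Jeong}. Our results concern the steady state, and we have not estimated the time needed to reach it. The proofs also use linearity, symmetry and bounded degrees. Whether the flat phase survives nonlinear or directed couplings remains open.

\appendix

\section{Estimates for the Upper Bound}\label{app:upper}

\emph{Every network has dimension at least one.} Let $g\perp\mathbf 1$ be a real unit vector and $v=\ee^{-t\Gamma}g$. Then $\|v\|\leq1$, $v^*\Gamma v\leq1/t$, and $v$ changes sign. Sum the increments of $v_i|v_i|$ along a simple path from a maximum of $|v|$ to a node of the opposite sign. The Cauchy--Schwarz inequality gives $\|v\|_\infty^2\lesssim\|v\|(v^*\Gamma v)^{1/2}\leq t^{-1/2}$. The supremum of $v_i^2$ over $g$ is $p_{2t}(i,i)-1/N$, so Eq.~\eqref{dim} holds with $d=1$.

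\emph{Two consequences of Eq.~\eqref{dim}.} Summing it over $i$ at $t=1/\lambda_r$ gives
\begin{equation}
\lambda_r\gtrsim(r/N)^{2/d}.
\label{eigen}
\end{equation}
For $d<2$, the pseudoinverse $\Gamma^+$ therefore satisfies
\begin{equation}
|\Gamma^+_{ij}|\leq\max_l\Gamma^+_{ll}\lesssim\max_l\int_0^{1/\lambda_1}\Bigl[p_t(l,l)-\frac1N\Bigr]dt\lesssim R_N\equiv N^{2/d-1}.
\label{resistance}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We bound the two numbers in Lemma~\ref{lem:form}. A resonant link has $n_e=j$ for some $j\geq1$. Then $\omega\tau_e$ lies in a given interval of length $4\epsilon$ to the right of $j$. The probability of resonance is thus at most
\[
\sum_{j\geq1}\frac{4\epsilon}{\omega}A(j/\omega)^{-1-\alpha}\lesssim\epsilon\omega^\alpha=\epsilon z^\alpha/V .
\]
There are $\lesssim N$ links, so this gives the first term of Eq.~\eqref{count}.

For the eigenvalues we use the heat-trace method familiar from random Schr\"odinger operators \cite{Pastur}. Put $t=1/x=VR$. The number of eigenvalues is $\lesssim\tr\ee^{-2t(\Gamma^\sigma+U)}$. Expanding in the off-diagonal entries shows that this trace can only increase when all $\sigma_e$ are replaced by $1$.

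Let $X_s$ be the random walk with generator $-\Gamma$, and let $\mathbf E_i$ be its expectation when started at $i$. Let $\ell_j$ be the time it spends at $j$ during $[0,t]$, and put $\ell_e=\ell_j+\ell_l$ for $e=jl$. Apply the Feynman--Kac formula and discard $U$ during $[t,2t]$. Since $p_t(j,i)\leq\max_lp_t(l,l)\lesssim1/V$,
\begin{equation}
\tr\ee^{-2t(\Gamma+U)}\lesssim\frac1V\sum_i\mathbf E_i\exp\Bigl(-\sum_eu_e\ell_e\Bigr).
\label{FK}
\end{equation}

By Eq.~\eqref{dim}, $\gamma\equiv\max_j\int_0^tp_s(j,j)\,ds\lesssim R$. We have
\[
\sum_e\ell_e^2\lesssim\sum_j\ell_j^2=2\int_0^tds\int_s^t1_{\{X_{s'}=X_s\}}\,ds' .
\]
By the Markov property, the $p$th moment of the inner integral is at most $p!\,\gamma^p$. Minkowski's inequality then shows that $Y=1+\sum_e\ell_e^2/(tR)$ has bounded moments of each fixed order. Further, $\sum_e\ell_e\geq t$, and the links with $\ell_e>2RY$ contribute at most $t/2$ to this sum. The other links therefore contribute at least $t/2$.

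Now fix the walk and average over the delays. The function $\psi_e(y)=1-\E\,\ee^{-yu_e}$ is concave and increasing, and $\psi_e(0)=0$. Set $P=\min_e\Prob(u_e\geq1/R)$. For $\ell_e\leq2RY$,
\[
\psi_e(\ell_e)\geq\frac{\ell_e}{2RY}\psi_e(R)\geq\frac{\ell_eP}{4RY}.
\]
The $u_e$ are independent, so
\[
\E\exp\Bigl(-\sum_eu_e\ell_e\Bigr)\leq\exp\Bigl(-\sum_e\psi_e(\ell_e)\Bigr)\leq\exp\Bigl(-\frac{VP}{8Y}\Bigr).
\]
By the moment bounds on $Y$, the mean of Eq.~\eqref{FK} is $\lesssim(N/V)(1+VP)^{-q/\alpha}$.

It remains to bound $P$. Let $y=1/\max(\sqrt R,\epsilon R)\leq1$ and $b=\max(y/\omega,A)\leq1/\omega$. If $b\leq\tau_e\leq5b/4$, then $\theta_e\geq y$ by Eq.~\eqref{short}, and so $u_e\geq1/R$. Equation~\eqref{tail} gives $P\gtrsim b^{-\alpha}$, that is, $VP\gtrsim\min\{V,(z/y)^\alpha\}$. This yields the other two terms of Eq.~\eqref{count}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
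Suppose that $\epsilon$ is chosen so that no link is resonant. Equation~\eqref{resistance} gives $(|v_i|-|v_j|)^2\lesssim R_N\,|v|^T\Gamma|v|\leq R_N\,v^*\Gamma^\sigma v$ for all nodes $i,j$. Average over $j$ with weights $U_{jj}/\tr U$ and use Eq.~\eqref{coercive}. This gives
\[
\|v\|_\infty^2\lesssim\Bigl(R_N+\frac1{\tr U}\Bigr)v^*(\Gamma^\sigma+U)v
\lesssim\Bigl(R_N+\frac1{\tr U}\Bigr)\|v\|_\infty\|\widetilde Mv\|_1 ,
\]
and hence
\begin{equation}
|(M^{-1})_{ij}|\lesssim R_N+1/\tr U .
\label{entries}
\end{equation}
As $NR_N=N^{2/d}$, it suffices to show that the entries of $M^{-1}$, or those of $\Pi M^{-1}$, are $\lesssim R_N$. Let $\tau_{\max}$ be the longest transmission delay.

If $\omega\tau_{\max}\leq1$, take $\epsilon=\pi/8$. By Eq.~\eqref{short}, no link is resonant and $\tr U\asymp\Theta\equiv\omega\sum_e(1+\tau_e)$. For $\Theta\geq1/R_N$ we are done. Otherwise the entries of $M^{-1}$ are $\lesssim1/\Theta$, while $\sum_{ij}|(M-\Gamma)_{ij}|\lesssim\Theta$. The identity
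\[
\Pi M^{-1}=\Gamma^+-\Gamma^+(M-\Gamma)M^{-1}
\]
and Eq.~\eqref{resistance} then give the required bound.

For the remaining frequencies let $b=R_N^{1/4}$, which tends to infinity and is at most $N^{1/4}$. Let $\mathcal G$ be the event that $\tau_{\max}\leq bN^{1/\alpha}$ and that each interval $[2^jA,2^{j+1}A]$ with $j\geq0$ and $2^jA\leq2N^{1/\alpha}/b$ contains a delay. By Eq.~\eqref{tail}, for some $c>0$,
\[
1-\Prob(\mathcal G)\lesssim b^{-\alpha}+\sum_j\exp(-cN2^{-j\alpha})\lesssim b^{-\alpha}.
\]
On $\mathcal G$, suppose that $1/\tau_{\max}<\omega\leq\omega_0$, so that $2A\leq1/\omega\leq bN^{1/\alpha}$. For large $N$, the last of these intervals inside $[0,1/\omega]$ has left endpoint at least $\min\{1/(4\omega),N^{1/\alpha}/b\}\geq1/(b^2\omega)$. Some link therefore has $b^{-2}\leq\omega\tau_e\leq1$. With $\epsilon=0$, no link is resonant and $\tr U\geq b^{-4}=1/R_N$. Equation~\eqref{entries} completes the proof.
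\end{proof}

\section{Lower Bounds on the Width}\label{app:lower}

Here we prove Theorem~\ref{thm:main}(b) and (c). Equation~\eqref{high} gives $W\gtrsim1$, so we may assume $d\leq2$ and $N\geq4$. Order the delays as $\tau_{(1)}\geq\tau_{(2)}\geq\cdots$. Fix $r\leq N/4$, and put $S_r=N+\sum_{j\geq r}\tau_{(j)}$. Let $M'$ be the matrix obtained when the $r-1$ longest delays are replaced by zero.

Take $\omega\leq\min(\omega_0,1/\tau_{(r)})$ and $\epsilon=\pi/8$, and form $U$ and $H=\Gamma+U$ for the modified delays. Equation~\eqref{short} applies to every link. Thus $\tr U\lesssim\omega S_r$, and Eqs.~\eqref{form} and \eqref{coercive} give
\[
|g^*\widetilde M'v|^2\lesssim(g^*Hg)(v^*Hv),\qquad v^*Hv\lesssim|v^*\widetilde M'v| .
\]
For a unit vector $g$ and $v=(\widetilde M')^{-1}g$, these inequalities imply $\|v\|\gtrsim1/(g^*Hg)$.

Let $Q$ project onto the lowest $4r$ modes of $\Gamma$. Equation~\eqref{dim} at $t=1/\lambda_{4r-1}$, with the assumed upper bound on $\lambda_{4r-1}$, gives $Q_{ii}\leq\ee\,p_t(i,i)\lesssim r/N$. Hence $\tr QUQ\lesssim r\omega S_r/N$. Remove the top $r$ eigenvectors of $QUQ$ from the range of $Q$. This leaves a space of dimension $3r$ whose unit vectors satisfy
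\[
g^*Hg\lesssim\xi\equiv(r/N)^{2/d}+\omega S_r/N .
\]
So $(M')^{-1}$ has $3r$ singular values $\gtrsim1/\xi$. The matrix $\Pi M^{-1}-(M')^{-1}$ has rank at most $2r-1$. The $r$th largest singular value of $\Pi M^{-1}$ is therefore $\gtrsim1/\xi$. Summing over $r$ in Eq.~\eqref{width}, we find for arbitrary delays
\begin{equation}
W\gtrsim\frac1N\sum_{r\leq N/4}\Bigl(\frac Nr\Bigr)^{4/d}
\min\Bigl\{\frac1{\tau_{(r)}},\Bigl(\frac rN\Bigr)^{2/d}\frac N{S_r}\Bigr\}.
\label{lower}
\end{equation}

For part (c), use $S_r\lesssim N(1+\bar\tau)$ and $\tau_{(r)}\lesssim N\bar\tau/r$. Since $d\leq2$, the minimum is $\gtrsim(r/N)^{2/d}/(1+\bar\tau)$. By Eq.~\eqref{eigen}, $W_0\lesssim N^{-1}\sum_{r\leq N/4}(N/r)^{2/d}$, and the claim follows.

For part (b), a union bound over sets of $r$ links gives
\[
\Prob\bigl(\tau_{(r)}>K(N/r)^{1/\alpha}\bigr)\leq(K_1K^{-\alpha})^r
\]
with a constant $K_1$. Choose $K\geq1$ so large that these probabilities sum to at most $\beta$. Outside the exceptional events, $S_r\lesssim KN(N/r)^{1/\alpha-1}$ for all $r$. The minimum in Eq.~\eqref{lower} is then $\gtrsim K^{-1}(r/N)^{2/d+1/\alpha-1}$, and
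\[
W\gtrsim\frac1K\sum_{r\leq N/4}\frac1r\Bigl(\frac Nr\Bigr)^{2/d-1/\alpha}\asymp\frac{F_N}K .
\]

\section{Delays with a Bounded Range}\label{app:bounded}

Here we prove Theorem~\ref{thm:bounded}. Put $\nu=\omega T$. Frequencies above $\omega_0$ are covered by Eq.~\eqref{high}.

\emph{The range $\omega_0/T<\omega\leq\omega_0$.} The variable $\omega\tau_e$ has density at most $A/\nu$ on an interval of length at most $\nu$. Since $\nu>\omega_0$, the phase $\theta_e$ has a bounded density. For each node $i$ choose a tree of five links containing $i$, and let $q_i$ be the largest $\theta_e^2$ on it. Then $\Prob(q_i\leq y)\lesssim y^{5/2}$, so $\E q_i^{-2}\lesssim1$. Following the tree from $i$ to the maximizing link gives
\[
q_i|v_i|^2\lesssim\sum_{e=jl\text{ in the tree}}\bigl[|v_j-\sigma_ev_l|^2+\theta_e^2(|v_j|^2+|v_l|^2)\bigr].
\]
Each link lies in a bounded number of these trees. Hence $\Gamma^\sigma+U\gtrsim\diag(q_i)$ for $\epsilon=0$. Lemma~\ref{lem:form} now gives $\|M^{-1}\|_{\HS}^2\lesssim\sum_iq_i^{-2}$. This range contributes $\lesssim1$ to $\E W$.

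\emph{The range $\omega\leq\omega_0/T$.} Let $M_0=\Gamma+\ii\omega m$, with $m$ as in Eq.~\eqref{amplitude} if all $k_i$ are equal, and $m=T$ otherwise. In both cases $m\asymp T$. With $M_0$ in place of $M$, the right side of Eq.~\eqref{width} equals $W_0/m$. The present range contributes $\asymp W_0/T$ to it, and all higher frequencies contribute $\lesssim1/T$.

For any delays in $[0,T]$ we have $\|M-M_0\|\lesssim\nu$ and $\|M_0^{-1}\|\lesssim1/\nu$. So $\|MM_0^{-1}\|\lesssim1$, and $\|\Pi M_0^{-1}\|_{\HS}\lesssim\|\Pi M^{-1}\|_{\HS}$. This proves the lower bound. For delays in $[T/A,T]$, Eqs.~\eqref{short} and \eqref{coercive} with $\epsilon=\pi/8$ give $\|M^{-1}\|\lesssim1/\nu$. Then $\|M_0M^{-1}\|\lesssim1$, the reverse comparison holds, and Eq.~\eqref{boundedlaw} follows.

\emph{The amplitude.} Let $k_i=k$ and $B_{ij}=C_{ij}(\tau_{ij}-\E\tau_e)$. For $\omega\leq\omega_0/T$,
\begin{align*}
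M-M_0&=\ii\omega B-\ii\omega(\E\tau_e)\Gamma+O(\nu^2),\\
M^{-1}-M_0^{-1}&=-M_0^{-1}(M-M_0)M_0^{-1}\,(M_0M^{-1}),
\end{align*}
where the error is in operator norm. The entries of $B$ on different links are independent and centered, and $\|\Gamma M_0^{-1}\|\leq1$. With $\mathbf e_j$ the coordinate vectors, it follows that
\[
\E\|\Pi(M^{-1}-M_0^{-1})\|_{\HS}^2\lesssim\nu^2\bigl(1+\max_j\|M_0^{-1}\mathbf e_j\|^2\bigr)\|\Pi M_0^{-1}\|_{\HS}^2 .
\]
Equation~\eqref{dim} with $d=1$ gives
\[
\nu^2\|M_0^{-1}\mathbf e_j\|^2\lesssim\nu\int_0^\infty\ee^{-\nu t}p_t(j,j)\,dt\lesssim\sqrt\nu+1/N .
\]
Therefore
\begin{align*}
\frac1N\int_0^{\omega_0/T}\E\|\Pi(M^{-1}-M_0^{-1})\|_{\HS}^2\,d\omega
&\lesssim\frac1{NT}\sum_{r\geq1}\int_0^1\frac{\sqrt\nu+1/N}{\lambda_r^2+\nu^2}\,d\nu\\
&\lesssim\frac{\sqrt{W_0}+W_0/N}T .
\end{align*}
Here $W_0\lesssim N$ by Eq.~\eqref{eigen}, and the higher frequencies add $\lesssim1$. The triangle inequality for the $L^2$ norm in Eq.~\eqref{width} gives Eq.~\eqref{amplitude}.

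\section{Instability Beyond the Local-Delay Threshold}\label{app:unstable}

Here we prove Theorem~\ref{thm:boundary}(b); constants may now also depend on $k$ and $\tau_{\rm o}$. We show that the lattice contains unstable cubes and that their surroundings cannot stabilize them all.

\emph{A measure of instability.} Let $C(s)_{ij}=C_{ij}\ee^{-s\tau_{ij}}$ and
\[
\Delta(s)=\det\bigl[s+\ee^{-s\tau_{\rm o}}(k-C(s))\bigr].
\]
In the right half-plane, the zeros of $\Delta$ have $|s|\leq2$, and $\Delta(s)/(s+1)^N\to1$ at infinity. The Poisson--Jensen formula gives
\[
J\equiv\int_{-\infty}^\infty\frac{3\ln|\Delta(\ii\omega)|}{\pi(9+\omega^2)}\,d\omega-\ln|\Delta(3)|
=\sum_{\Delta(s)=0,\ \re s>0}\ln\Bigl|\frac{3+\bar s}{3-s}\Bigr|\geq0 .
\]
To \emph{cut} a link means to set its two entries in $C(s)$ to zero. The formula remains valid after cuts, and $J$ is additive over the resulting components.

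\emph{The influence of one link.} Fix everything except $\tau_e$; other links may have been cut. Then $\Delta(\ii\omega)=Q(\zeta)$, where $\zeta=\ee^{-\ii\omega\tau_e}$ and $Q$ is a polynomial of degree at most two. Its value $Q(0)$ corresponds to cutting $e$. The mean $\mu$ of $\ln|Q|$ over the unit circle is at least $\ln|Q(0)|$.

Factoring $Q$ shows that $\ln|Q(\zeta)|-\mu$ is a sum of at most two terms $\ln|\zeta-\zeta'|$ with $|\zeta'|\leq1$. Each is at most $\ln2$, and is below $-y$ only on an arc of length $\lesssim\ee^{-y}$. By Eq.~\eqref{tail}, the density of $\zeta$ on the circle is $\lesssim1+1/|\omega|$. The root-mean-square of $\ln|Q(\zeta)|-\mu$ is thus $\lesssim\ln(2+1/|\omega|)$, which is integrable against the Poisson kernel.

At $s=3$ the matrix has its singular values in $[1,5]$, so cutting $e$, a change of rank two, changes $\ln|\Delta(3)|$ by a bounded amount. Altogether, $J$ is within a constant $K_0$, in root-mean-square over $\tau_e$, of a quantity that does not depend on $\tau_e$ and is at least the value $J^{\rm cut}$ with $e$ cut. Using the Efron--Stein inequality for the second bound, we get
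\begin{equation}
\E_{\tau_e}J\geq J^{\rm cut}-K_0,\qquad\operatorname{Var}J\lesssim N .
\label{cut}
\end{equation}

\emph{Unstable cubes.} Take a cube of side $b$, with its outgoing links cut and all internal delays equal to $\tau_*$. Its determinant is the product of the factors $s+\ee^{-s\tau_{\rm o}}(k-\kappa\ee^{-s\tau_*})$ over
\[
\kappa=\frac kd\sum_{j=1}^d\cos\frac{\pi l_j}{b+1},\qquad1\leq l_j\leq b .
\]
At $\kappa=-k$ this factor is the two-node characteristic function of Ref.~\cite{HKS}. It vanishes when $\ee^{-s\tau_*}=\chi(s)\equiv-1-s\ee^{s\tau_{\rm o}}/k$. Since $k\tau_{\rm o}>1/2$, we have $0<|\chi|<1$ on a closed disc around some $\ii\omega_*$ with $\omega_*>0$ small. Let $l$ be the integer nearest to $\omega_*\tau_*/(2\pi)$. For large $\tau_*$, the map $s\mapsto[2\pi\ii l-\ln\chi(s)]/\tau_*$ is a contraction of this disc. Its fixed point is a zero with positive real part.

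Fix such a $\tau_*>A$. By Rouch\'e's theorem the zero persists for $\kappa$ near $-k$, and hence for a fixed positive fraction of the factors. So the cube has $J\geq2c\,b^d$ for some $c>0$ and all large $b$. Fix a large $b$ with $c\,b^d\geq2dK_0b^{d-1}+1$. By continuity of the zeros, the isolated cube still has $J\geq c\,b^d$ when its delays are close enough to $\tau_*$. Call such a cube \emph{special}. A cube is special with a positive probability that does not depend on $N$.

Place $\asymp N$ disjoint cubes in the lattice and condition on their internal delays. Cut the links leaving the special cubes one at a time; there are at most $2db^{d-1}$ per cube. By Eq.~\eqref{cut}, additivity and $J\geq0$, the conditional mean of $J$ is at least the number of special cubes. Hence $\E J\gtrsim N$. By Chebyshev's inequality, $J>0$ with probability tending to one, and then $\mathcal M(s)$ is singular at some $s$ with $\re s>0$.

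\emph{Divergence of the width.} If $W<\infty$, then $\Pi G$ is square integrable, so $\Pi\mathcal M(s)^{-1}$ is analytic for $\re s>0$. Any null vector of $\mathcal M(s)$ there must be constant. This forces
\[
k+s\ee^{s\tau_{\rm o}}=\sum_jC_{ij}\ee^{-s\tau_{ij}}\qquad\text{for every }i .
\]
Choose two nonadjacent nodes. The equation at the first has countably many solutions with $\re s>0$. The delays at the second node are independent of these solutions and have a density, so each solution satisfies the second equation with probability zero. Thus $J>0$ almost surely implies $W=\infty$.

\begin{thebibliography}{99}

\bibitem{EW} S.F. Edwards, D.R. Wilkinson, Proc. R. Soc. Lond. A 381 (1982) 17.

\bibitem{MW} N.D. Mermin, H. Wagner, Phys. Rev. Lett. 17 (1966) 1133.

\bibitem{Bamieh} B. Bamieh, M.R. Jovanovi\'c, P. Mitra, S. Patterson, Coherence in large-scale networks: dimension-dependent limitations of local feedback, IEEE Trans. Autom. Control 57 (2012) 2235.

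\bibitem{Korniss} G. Korniss, M.A. Novotny, H. Guclu, Z. Toroczkai, P.A. Rikvold, Science 299 (2003) 677.

\bibitem{HKS} D. Hunt, G. Korniss, B.K. Szymanski, The impact of competing time delays in coupled stochastic systems, arXiv:1011.2957.

\bibitem{HKS_PRL} D. Hunt, G. Korniss, B.K. Szymanski, Phys. Rev. Lett. 105 (2010) 068701.

\bibitem{HSK} D. Hunt, B.K. Szymanski, G. Korniss, Network coordination and synchronization in a noisy environment with time delays, arXiv:1209.4240.

\bibitem{Ghaedsharaf} Y. Ghaedsharaf, M. Siami, C. Somarakis, N. Motee, Performance improvement in noisy linear consensus networks with time-delay, arXiv:1810.08287.

\bibitem{HMSK} D. Hunt, F. Moln\'ar Jr., B.K. Szymanski, G. Korniss, Extreme fluctuations in stochastic network coordination with time delays, arXiv:1506.03142.

\bibitem{Tian} Y.-P. Tian, C.-L. Liu, Consensus of multi-agent systems with diverse input and communication delays, IEEE Trans. Autom. Control 53 (2008) 2122.

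\bibitem{Munz} U. M\"unz, A. Papachristodoulou, F. Allg\"ower, Delay robustness in consensus problems, Automatica 46 (2010) 1252.

\bibitem{Atay} F.M. Atay, Phys. Rev. Lett. 91 (2003) 094101.

\bibitem{Masoller} C. Masoller, A.C. Mart\'{\i}, Phys. Rev. Lett. 94 (2005) 134102.

\bibitem{Niebur} E. Niebur, H.G. Schuster, D.M. Kammen, Phys. Rev. Lett. 67 (1991) 2753.

\bibitem{Jeong} S. Jeong, J.G. Lee, H. Shim, Emergent behavior is robust to communication delays at the cost of slower system evolution, arXiv:2608.09038.

\bibitem{Bouchaud} J.-P. Bouchaud, J. Phys. I France 2 (1992) 1705.

\bibitem{FIN} L.R.G. Fontes, M. Isopi, C.M. Newman, Ann. Probab. 30 (2002) 579.

\bibitem{Ding} Z. Ding, Z. Cai, Memory-driven topological defects and unconventional long-range order, arXiv:2609.02586.

\bibitem{Hale} J.K. Hale, S.M. Verduyn Lunel, Introduction to Functional Differential Equations, Springer, 1993.

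\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

\bibitem{Pastur} L. Pastur, A. Figotin, Spectra of Random and Almost-Periodic Operators, Springer, 1992.

\end{thebibliography}

\end{document}
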